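# MODEL VALIDATION BY COUNTING REJECTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the selection theorem of Cho and Kasa (2006), in corrected form. The theorem says that an agent who repeatedly tests and replaces models comes to use the one with the largest rate function. Our proof counts rejections in two ways, and needs neither exit time asymptotics nor a Markov chain over models. It covers constant gain learning in uniformly stable linear Gaussian environments, where each model has a stable equilibrium and a rate of escape from the vicinity of that equilibrium. The original hypothesis, that every model is used with positive frequency, is shown to be insufficient. We require instead that the share of selections giving the dominant model a viable start not vanish exponentially at a rate as large as that model's lead in rate functions. This threshold is sharp, and it is met under random experimentation.

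JEL Classification Numbers: C62, D83

## 1. Introduction

Constant gain learning explains how beliefs can remain near a self-confirming equilibrium for a long time and then abruptly leave it (e.g., Sargent (1999), Cho, Williams, and Sargent (2002) and Williams (2019)). Cho and Kasa (2006), henceforth CK, turn these escapes into a criterion for choosing among models. Their agent tests the current model each period and replaces it when it fails. Their main result, Proposition 3.2, says that as the gain vanishes, the agent is almost always found at the equilibrium of the *dominant* model, the one with the largest rate function.

CK bound the one period switching probability, derive an ordinary differential equation (ODE) for the switching algorithm, and then compare the durations of the models. The last step is only sketched. A rate function concerns horizons of order $1/\eta$, where $\eta$ is the gain, whereas durations are exponential in $1/\eta$. The usual bridge between the two is the exit time theory of Freidlin and Wentzell (1998), followed by an analysis of the induced chain over models.

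We show that durations need not be computed. It is enough to count rejections:

1. Time spent away from the dominant equilibrium produces rejections, at a rate governed by the rate functions of the rival models.
2. Rejections are rare. Enough of them lead to the dominant equilibrium, and any given visit there is very unlikely to be the last one before a rejection.

Each observation takes one paragraph to prove. The only preparation is the familiar fact that the algorithm follows its ODE over a finite horizon, which we also prove.

The proposition cannot be proved exactly as printed, because in that form it is false. Section 4 shows that four changes are needed. Convergence must be to arbitrarily small neighborhoods of the equilibrium. Ties cannot be broken by model index. The horizon in the rate function must be allowed to grow. Most importantly, the assumption that each model is used with positive frequency must be made quantitative, even under CK's own best fit selection rule. We impose the quantitative condition on the dominant model alone. Subject to it, the selection rule is arbitrary, and convergence is exponentially fast.

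We also fix two matters that CK treat informally, without claiming that our choices are the weakest possible. We assume that the data process is uniformly stable and that all estimated statistics are kept in a compact set. And, while we follow CK in taking the rate function as given, we define it by the probability of rejection from starting points *near* the equilibrium. This is how their argument uses it.

Several ingredients come from earlier work. Comparing the difficulty of leaving a state with the difficulty of reaching it is the idea of Ellison's (2000) radius-coradius theorem. Iterating a finite horizon bound to exclude long excursions is a device of Freidlin and Wentzell (1998, Chapter 4). Benaïm and Weibull (2003) derive visitation rates from finite horizon approximations in population games. Our Lemma 3.1 is an estimate of the type obtained by Dupuis and Kushner (1989), proved by the Poisson equation method of Benveniste, Métivier, and Priouret (1990). Azizian, Iutzeler, Malick, and Mertikopoulos (2024) carry out the full Freidlin-Wentzell program for constant step stochastic gradient descent. Finally, the published version of CK, Cho and Kasa (2015), uses a different test and selection rule. The result treated here is the 2006 proposition.

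Section 2 describes the dynamics, and Section 3 proves the theorem. Section 4 examines the condition on the selection rule through examples. Section 5 concludes.

## 2. Learning and Validation Dynamics

There are $K\ge2$ models. The state in period $t$ is $Z_t=(s_t,\theta_t,X_t)$, where $s_t$ is the model in use, $\theta_t$ collects the recursively estimated statistics, and $X_t$ contains the economic variables. The initial state is fixed. The shocks $w_t$ are standard Gaussian vectors, independent of the past. We write $\mathsf P_t$ and $\mathsf E_t$ for probability and expectation given the history through period $t$.

**2.1. Recursive Learning.** While model $k$ is in use,

$$
\begin{aligned}
X_{t+1}&=A_k(\theta_t)X_t+B_k(\theta_t)w_{t+1}+b_k(\theta_t),\\
\theta_{t+1}&=\Pi_k\big[\theta_t+\eta\, h_k(\theta_t,X_t,w_{t+1})\big],
\end{aligned}\tag{2.1}
$$

where $\Pi_k$ is the Euclidean projection onto a compact convex set $\Theta_k$.

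**Assumption 2.1.** *The function $h_k$ is a polynomial of degree at most two in $(X,w)$. Its coefficients, and $A_k,B_k,b_k$, are Lipschitz in $\theta$. For some norm on $X$ and some $\lambda\in(0,1)$, $\|A_k(\theta)\|\le\lambda$ for all $k$ and $\theta$.*

Least squares learning is the case $\theta=(\beta,R)$ and

$$h_k=\big(R^{-1}x(y-x'\beta),\ xx'-R\big),$$

where $x$ and $y$ are affine in $(X,w)$ and $R$ is confined to a compact convex set of positive definite matrices. Estimates of other models that are updated in the background can be included in $\theta$.

Let $\Psi_k(\theta)$ be the stationary mean of $h_k$ when $\theta$ is held fixed. A *mean path* is a solution of $\dot\varphi=\Psi_k(\varphi)$.

**2.2. Validation.** The test of model $k$ is described by an acceptance region $D_k$, open relative to $\Theta_k$. It may be a ball around the equilibrium coefficients, or the set on which a relative entropy is below a threshold.

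If the updated estimate lies in $D_k$, the model is retained. Otherwise a *rejection* occurs in period $t+1$, and a selection rule supplies a new pair $(s_{t+1},\theta_{t+1})$ with $\theta_{t+1}\in\Theta_{s_{t+1}}$. The rule may be random, may depend on the whole history, and may choose the same model again. A *spell* starts in period 0 or at a rejection, and ends just before the next rejection.

The next assumption corresponds to CK's global stability, with $\Theta_k$ taken sufficiently large.

**Assumption 2.2.** *Each $D_k$ contains a Lyapunov stable stationary point $\theta_k^s$, the self-confirming equilibrium. Mean paths starting in the closure $\overline D_k$ remain in $\Theta_k$ and converge to $\theta^s_k$.*

By stability and compactness, the convergence is uniform on $\overline D_k$.

**2.3. Dominance.** Let $\sigma$ be the number of periods until the next rejection. Its distribution depends only on the current state $z$. Define the neighborhood

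$$G_k(r)=\{(k,\theta,X):\ |\theta-\theta_k^s|+\sqrt\eta\,|X|\le r\}.$$

**Definition 2.3.** *Model $k$ has rate function $H_k\in[0,\infty)$ if for every $\gamma>0$ there are $r>0$ and $\tau_0$ such that, for each $\tau\ge\tau_0$ and all sufficiently small $\eta$,*

$$
e^{-(H_k+\gamma)/\eta}\le \mathsf P_z(\sigma\le\tau/\eta)\le e^{-(H_k-\gamma)/\eta}\qquad\forall z\in G_k(r).\tag{2.2}
$$

*A model $k^*$ with the largest rate function is dominant. Its lead is $\Delta=H_{k^*}-\max_{k\ne k^*}H_k$.*

Selecting $k^*$ achieves nothing if its estimates are headed straight for rejection. Fix a compact neighborhood $S$ of $\theta^s_{k^*}$ in $\Theta_{k^*}$ from which all mean paths stay in $D_{k^*}$. Such sets exist by stability, and any of them will do.

**Definition 2.4.** *A spell of model $k^*$ becomes viable in its first period with $\theta_t\in S$ and $|X_t|\le\eta^{-1/4}$. Let $N_T$ be the expected number of spells begun by period $T$, and $V_T$ the expected number that have become viable by then. Set*

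$$p_\eta=\liminf_{T\to\infty}\frac{V_T}{N_T},\qquad \kappa=\limsup_{\eta\to0}\,(-\eta\log p_\eta).$$

In place of CK's positive frequency hypothesis, we assume

$$\kappa<\Delta.\tag{2.3}$$

When the dominant model is unique, this holds if $p_\eta$ is bounded below, or vanishes like a power of $\eta$.

## 3. Analysis

Throughout, $\eta$ is sufficiently small. The letters $C$ and $c$ denote positive constants that do not depend on $\eta$, the period, or the state.

Whichever models are used, $|X_{t+1}|\le\lambda|X_t|+C(1+|w_{t+1}|)$. Hence $|X_{t+j}|-\lambda^j|X_t|$ is at most a geometrically weighted sum of the variables $C(1+|w_i|)$. By Jensen's inequality such a sum has Gaussian tails, so

$$
\mathsf P_t\big(|X_{t+j}|>\lambda^j|X_t|+y\big)\le Ce^{-y^2/C}\qquad\forall j\ge0,\ y>0.\tag{3.1}
$$

We first record the ODE approximation.

**Lemma 3.1.** *Fix $k$, $\tau$ and $\varepsilon>0$, and run (2.1) without testing. There are $\delta,c>0$ such that, if $\theta_0\in\overline D_k$ and $\sqrt\eta|X_0|\le\delta$, the mean path $\varphi$ from $\theta_0$ satisfies*

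$$\mathsf P\Big(\max_{t\le\tau/\eta}\big(|\theta_t-\varphi(\eta t)|+\sqrt\eta|X_t|\big)>\varepsilon\Big)\le e^{-c/\eta}.$$

*Proof.* Drop the index $k$. Here $C$ may depend on $\tau$ but not on $\delta\le 1$. With $\theta$ held fixed and $X_0=x$, the vector $X_j$ has mean $\mu+A^j(x-\mu)$ and covariance $\Sigma-A^j\Sigma (A^j)'$. The stationary moments $\mu,\Sigma$ are Lipschitz in $\theta$, and so is $\Psi$. The series

$$g(\theta,x)=\sum_{j\ge0}\big(\mathsf E^\theta_x\, h(\theta,X_j,w_{j+1})-\Psi(\theta)\big)$$

is a quadratic polynomial in $x$ with Lipschitz coefficients, since the coefficients of its $j$th term and their Lipschitz constants are $O((j+1)\lambda^j)$. By construction,

$$\xi_{t+1}=h(\theta_t,X_t,w_{t+1})-\Psi(\theta_t)+g(\theta_t,X_{t+1})-g(\theta_t,X_t)$$

is a martingale difference.

Put $e_t=\theta_t-\varphi(\eta t)$, which is bounded, and $\zeta_t=1+|X_t|^2+|w_{t+1}|^2$. Because $\Pi$ is nonexpansive and $\Psi$ is Lipschitz,

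$$|e_{t+1}|^2\le(1+C\eta)|e_t|^2+2\eta\big\langle e_t,\ \xi_{t+1}+g(\theta_t,X_t)-g(\theta_t,X_{t+1})\big\rangle+C\eta^2\zeta_t^2.$$

In one period, $e_t$ and $\theta_t$ move by at most $C\eta\zeta_t$. The terms in $g$ therefore telescope, up to a further error $C\eta^2\zeta_t^2$ per period. With $M_t=\sum_{j<t}\langle e_j,\xi_{j+1}\rangle$, this gives

$$|e_t|^2\le C\eta\sum_{j<t}|e_j|^2+2\eta M_t+C\eta\zeta_t+C\eta^2\sum_{j<t}\zeta_j^2.\tag{3.2}$$

We claim that, outside an event of probability $e^{-c/\eta}$, for all $t\le\tau/\eta$,

$$\eta\zeta_t\le6\delta^2,\qquad \eta\sum_{j\le t}\zeta_j\le C,\qquad \eta M_t\le\delta^2.$$

The first bound follows from (3.1), the Gaussian tail of $w$, and a union bound. The second follows from $\sum\zeta_j\le C|X_0|^2+C\sum(1+|w_{j+1}|^2)$ and the Chernoff bound for a chi-square variable.

For the third, note that given the past, $M_{t+1}-M_t$ is a centered quadratic in $w_{t+1}$, with bounded quadratic coefficients and linear coefficients $O(1+|X_t|)$. Evaluating the Gaussian integral gives, for all small $\alpha>0$,

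$$\mathsf E_t\, e^{\alpha(M_{t+1}-M_t)}\le e^{C\alpha^2(1+|X_t|^2)}.$$

Thus $\exp\big(\alpha M_t-C\alpha^2\sum_{j<t}(1+|X_j|^2)\big)$ is a supermartingale. By the maximal inequality, the probability that the second bound holds and the third fails is at most $\exp(-(\alpha\delta^2-C\alpha^2)/\eta)$. Taking $\alpha$ small proves the claim.

When the three bounds hold, (3.2) and Gronwall's inequality give $|e_t|+\sqrt\eta|X_t|\le C\delta$. Choose $\delta\le\varepsilon/C$. □

It follows that a model is soon either rejected or close to its equilibrium.

**Lemma 3.2.** *Fix $r>0$ and write $G_k=G_k(r)$. For every sufficiently large $\tau$ there is $c>0$ such that, with $m=\lfloor\tau/\eta\rfloor$:*

*(a) If $s_t=k$ and $|X_t|\le1/\eta$, then*
$$\mathsf P_t\big(\text{no rejection in }(t,t+m]\text{ and }Z_{t+m}\notin G_k\big)\le e^{-c/\eta}.$$

*(b) A spell that becomes viable in period $t$ survives and is in $G_{k^*}$ in period $t+m$ with conditional probability at least $1/2$.*

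*Proof.* Take $\tau>2$ so large that, for each $k$, all mean paths from $\overline D_k$ are within $r/2$ of $\theta_k^s$ from time $\tau-2$ on.

For (a), wait $\lfloor1/\eta\rfloor$ periods. By (3.1), $\sqrt\eta|X|$ is then at most $\delta$, except with exponentially small probability. If there has been no rejection, $\theta\in D_k$. Apply Lemma 3.1 with $\varepsilon=r/2$ to the remaining periods.

For (b), the mean paths from $S$ over $[0,\tau]$ form a compact subset of $D_{k^*}$. Apply Lemma 3.1 with $\varepsilon$ smaller than both $r/2$ and the distance from this set to $\Theta_{k^*}\setminus D_{k^*}$. □

We can now count. Fix $\varepsilon>0$. Using (2.3), choose $H'$ and $H''$ with

$$\max_{k\neq k^*}H_k<H'<H''<H_{k^*},\qquad H''-H'>\kappa.$$

Choose $r\le\varepsilon$ small, and then $\tau$ large, so that Lemma 3.2 applies and (2.2) gives

$$\mathsf P_z(\sigma\le m)\ge e^{-H'/\eta}\qquad\forall z\in G_k,\ k\ne k^*,\tag{3.3}$$

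$$\mathsf P_z(\sigma\le nm)\le e^{-H''/\eta}\qquad\forall z\in G_{k^*}.\tag{3.4}$$

Here $n$ is a fixed integer with $nc>H''$, where $c$ comes from Lemma 3.2. This choice is possible because the radius $r$ in (2.2) does not depend on the horizon. Let $f_\eta=\limsup_T N_T/T$ be the frequency of rejections.

*First count: time away from $G_{k^*}$ produces rejections.* Suppose that $t\ge m$ and $Z_t\notin G_{k^*}$. By (3.1) and Lemma 3.2(a), applied in period $t-m$, one of two things is true outside an event of probability $2e^{-c/\eta}$. Either a rejection occurred in $(t-m,t]$, or $Z_t\in G_k$ for some $k\ne k^*$. In the latter case (3.3) applies. Therefore

$$\mathsf P(Z_t\notin G_{k^*})\le2e^{-c/\eta}+\mathsf P\big(\text{rejection in }(t-m,t]\big)+e^{H'/\eta}\,\mathsf P\big(\text{rejection in }(t,t+m]\big).$$

Each rejection belongs to at most $m$ windows of either kind. Averaging over $t$ gives

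$$\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathsf P(Z_t\notin G_{k^*})\le2e^{-c/\eta}+2m\,e^{H'/\eta}f_\eta.\tag{3.5}$$

*Second count: rejections are rare.* Suppose that $Z_t\in G_{k^*}$. If this is the spell's last visit to $G_{k^*}$, then either a rejection occurs within $nm$ periods, or the spell survives but misses $G_{k^*}$ in each of the periods $t+m,\dots,t+nm$. By (3.1), the probability that $|X|>1/\eta$ in one of these $n$ periods is at most $nCe^{-1/(C\eta^2)}$. By (3.4) and $n$ applications of Lemma 3.2(a), the visit is therefore the last with conditional probability at most

$$e^{-H''/\eta}+e^{-nc/\eta}+nCe^{-1/(C\eta^2)}\le2e^{-H''/\eta}.$$

By Lemma 3.2(b), the expected number of spells that visit $G_{k^*}$ by period $T+m$ is at least $V_T/2$. All but at most one of them have made their last visit by then. Hence $V_T/2\le1+2(T+m+1)e^{-H''/\eta}$. Dividing by $T$ and letting $T\to\infty$,

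$$p_\eta f_\eta\le4e^{-H''/\eta}.\tag{3.6}$$

The two counts together give the theorem.

**Proposition 3.3.** *Suppose that Assumptions 2.1 and 2.2 hold, that each model has a rate function in the sense of Definition 2.3, and that $\kappa<\Delta$. Then for every $\varepsilon>0$ there is $c'>0$ such that, for all sufficiently small $\eta$,*

$$\liminf_{T\to\infty}\frac1T\sum_{t<T}\mathsf P\big(s_t=k^*,\ |\theta_t-\theta^s_{k^*}|\le\varepsilon\big)\ge1-e^{-c'/\eta}.$$

*In particular, whenever the inner limit exists, as CK's statement presumes,*

$$\lim_{\eta\to0}\lim_{t\to\infty}\mathsf P\big(s_t=k^*,\ |\theta_t-\theta^s_{k^*}|\le\varepsilon\big)=1.$$

*Proof.* By (3.6), the right side of (3.5) is at most

$$2e^{-c/\eta}+\frac{8\tau}{\eta\,p_\eta}\,e^{-(H''-H')/\eta}.$$

This is exponentially small because $H''-H'>\kappa$. The second assertion holds because a convergent sequence has the same limit as its averages. □

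The proof uses the upper bound in (2.2) only for the dominant model, and the lower bound only for its rivals.

## 4. Examples

This section examines condition (2.3), and is not needed for the proof. We first give a selection rule under which the condition holds. We then show that its threshold is sharp, and that CK's hypothesis cannot replace it. We write $\overline\Phi$ for the upper tail of the standard normal distribution.

**4.1. Validation With Experimentation.** Suppose that the agent sometimes experiments after a rejection, in the spirit of Cho and Kasa (2015). In each period an independent coin is tossed, with fixed success probability $q>0$. If a rejection coincides with a success, the agent adopts model $k^*$ with estimates in $S$. Otherwise the selection rule is arbitrary.

**Proposition 4.1.** *Suppose that Assumptions 2.1 and 2.2 hold and that each model has a rate function. Under experimentation $\kappa=0$, so (2.3) holds whenever the dominant model is unique.*

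*Proof.* The only difficulty is that $X$ may be large just after a rejection. Take $r$ small and $\tau$ large, so that $\theta\in S$ on $G_{k^*}$, Lemma 3.2 applies, and (2.2) holds for every model with $\gamma=1$. Let $\ell=\lceil\eta^{-1/2}\rceil$.

Consider a rejection in period $t$ with $|X_t|\le1/\eta$. With probability at least $q^{\ell+1}/2$, the coins of periods $t,\dots,t+\ell$ all succeed and $|X_{t+\ell}|\le\eta^{-1/4}/2$, since the bound behind (3.1) involves only the shocks. In that case $s_{t+\ell}=k^*$.

By (3.1) and Lemma 3.2(a), with probability at least $1/2$ the next $m$ periods bring a rejection or a visit to $G_{k^*}$, with $|X|\le\eta^{-1/4}$ at the first such date. If that date is a rejection, the new spell is viable with probability at least $q$. Otherwise the current spell is viable. So with probability at least $q^{\ell+2}/4$, some spell becomes viable in $[t,t+\ell+m]$. Each viable spell is credited in this way to at most $\ell+m+1$ rejections.

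Rejections with $|X_t|>1/\eta$ have frequency at most $Ce^{-1/(C\eta^2)}$. This is negligible, since Lemma 3.2(a) and (2.2) give $\liminf_T N_T/T\ge e^{-C/\eta}$. Hence $p_\eta\ge q^{\ell+2}/(8(\ell+m+1))$, and $\eta\log p_\eta\to0$. □

**4.2. Validation With Expectational Feedback.** Let the agent estimate a mean by $\beta_{t+1}=\Pi[\beta_t+\eta(y_{t+1}-\beta_t)]$, and accept the model while $u_t=\beta_t-\beta^s$ lies in $(-d,d)$. Suppose that on this interval $y_{t+1}=\beta^s+(1-a)u_t+w_{t+1}$, with $a>0$. Until the first rejection,

$$u_{t+1}=(1-a\eta)u_t+\eta w_{t+1}.$$

The solution of this linear recursion is Gaussian, with increasing variance

$$v_t=\eta\,\frac{1-(1-a\eta)^{2t}}{a(2-a\eta)}.$$

For $|u_0|\le r<d$, it follows that

$$\overline\Phi\big(d/\sqrt{v_t}\big)\le\mathsf P(\sigma\le t)\le2t\,\overline\Phi\big((d-r)/\sqrt{v_t}\big).\tag{4.1}$$

Thus Definition 2.3 holds with $H=ad^2$. Moreover, a spell that starts at $\beta^s$ has mean length $e^{(H+o(1))/\eta}$. For the upper estimate, apply the left side of (4.1) to successive blocks of $\tau/\eta$ periods. For the lower estimate, apply the right side with $t=\lfloor e^{(H-\gamma)/\eta}\rfloor$.

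Now take two such models with $H_1>H_2$. After each rejection, choose model 1 with probability $e^{-\kappa/\eta}$, where $\kappa>0$, and restart the chosen model at its equilibrium. Then $p_\eta=e^{-\kappa/\eta}$. By the law of large numbers, the ratio of the time spent with model 1 to that spent with model 2 is

$$e^{(\Delta-\kappa+o(1))/\eta}.$$

If $\kappa>\Delta$, the dominant model is almost never used. The threshold in (2.3) therefore cannot be raised.

The same family explains the three smaller changes listed in the introduction:

1. If every spell starts away from $\beta^s$, then $\mathsf P(\beta_t=\beta^s)=0$ for all $t$. Neighborhoods are therefore needed.
2. Two copies of one model, chosen by a fair coin, are each used half the time. Ties are not resolved by index.
3. At a fixed horizon $\tau$, the escape exponent from $\beta^s$ is $ad^2/(1-e^{-2a\tau})$. For small $\tau$ it ranks $(a,d^2)=(1,1)$ above $(4,1/2)$. Yet under a fair coin it is the latter model that prevails.

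**4.3. Validation With Best Fit Selection.** One might hope that CK's rule of selecting the best fitting model makes (2.3) unnecessary. It does not.

Both models in this example assert that $y\sim N(\beta,1)$, with $\Theta_1=[-40,-1]$ and $\Theta_2=[1,40]$. The mean is estimated as in Section 4.2. The actual law is $y_{t+1}=F(\beta_t)+w_{t+1}$, where $F$ interpolates linearly between the following values.

| $\beta$ | −40 | −11 | −9 | −6 | −2 | −1 | 1 | 29 | 31 | 40 |
|---|---|---|---|---|---|---|---|---|---|---|
| $F(\beta)$ | 5 | 5 | −5 | −5 | −3 | −3 | 4 | 4 | −4 | −4 |

The relative entropy between the actual and perceived laws is $(F(\beta)-\beta)^2/2$. The agent accepts $\beta$ if this is below $1/2$. On rejecting $\beta$, the agent minimizes relative entropy over both models, and so selects the point of $\Theta_1\cup\Theta_2$ nearest to $F(\beta)$.

The equilibria are $-4$ and $4$, and each is globally stable within its model. The acceptance regions are $(-6,-2)$ and $(3,5)$. By Section 4.2, $H_1=2$ and $H_2=1$, so model 1 is dominant.

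Start at either equilibrium, and let $\eta<1$. The estimate in use always lies in $[-6,-1]$ under model 1 and in $[1,5]$ under model 2, and $F$ maps each of these intervals into itself. Up to null events, the agent moves from model 1 to model 2 exactly when the updated estimate is below $-10$. The reverse move occurs exactly when it is above $30$. Hence

$$\mathsf P_t(s_{t+1}=2)\ge\overline\Phi(9/\eta)\quad\text{if }s_t=1,$$

$$\overline\Phi(29/\eta)\le\mathsf P_t(s_{t+1}=1)\le\overline\Phi(25/\eta)\quad\text{if }s_t=2.$$

Any updated estimate in $[5,29]$ leads to the state $(s,\beta)=(2,4)$. For fixed $\eta$, this state is therefore reached from every state in two steps with probability bounded below. By Doeblin's condition, the distribution of the state converges, and the models have long run frequencies $\pi_1$ and $\pi_2$. Both are positive, so CK's hypothesis holds. But balancing the flows between the models gives

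$$\pi_1\le\frac{\overline\Phi(25/\eta)}{\overline\Phi(9/\eta)}\longrightarrow0\qquad\text{as }\eta\to0.$$

The dominant model is almost never used.¹

Moving the sign changes of $F$ from $-10$ and $30$ to $-30$ and $10$ reverses the outcome, and alters nothing near either equilibrium. No local redefinition of the rate function can therefore remove the need for a condition on selection.

¹ CK reset an estimate that leaves $\Theta_k$ to an interior point, instead of projecting it. If that point is the equilibrium, the two lower bounds above lose at most a factor of two for small $\eta$, and the conclusion is the same.

## 5. Concluding Remarks

In uniformly stable linear Gaussian environments, and under condition (2.3), the selection of the dominant model follows from two inequalities for the frequency of rejections. Inequality (3.5) says that time away from the dominant equilibrium produces rejections, and (3.6) says that there are few of them. Neither involves an expected duration, an escape path, or a stationary distribution over models.

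The argument also separates the roles of testing and selection. The test determines the lead $\Delta$, while the selection rule enters only through $\kappa$. Experimentation gives $\kappa=0$, but best fit selection need not. We leave open the question of which economic environments make best fit selection satisfy (2.3).
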